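# An Asymptotically Sharp Limit on Pessimistic Fisher Information Approximations for Devices with Gaussian Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy with which $n$ output statistics can approximate the Fisher information of a measurement device from below is investigated. The device is arbitrary. Its input is an analytic, regularly parametrized signal in white Gaussian noise of unit variance, and the parameter ranges over a compact set. The statistics may be adapted to the device, but not to the unknown parameter. For a scalar parameter, we show that the best statistics leave a worst-case additive gap of $\exp(-(\frac32+o(1))(\pi^2n/L)^{2/3})$, where $L$ is the length of the signal curve. We also obtain the sharp exponent for any fixed number of parameters. A squaring device with recorded dither attains it. No lower bound that uses only the mean curves of $n$ square-integrable statistics, and holds for all regular models, can do better. For deterministic monotone devices acting on a scalar Gaussian input with unknown mean, the worst-case gap is $\exp(-(1+o(1))n\ln n)$.

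**Index Terms.** Fisher information lower bound, method of moments, nonlinear systems, $n$-widths, quantization, squaring device.

## I. Introduction

Consider a noisy signal which carries an unknown parameter $\theta$ and passes through a sensor, an amplifier or a converter. The Fisher information at the output describes how accurately $\theta$ can be recovered, but it is often hard to evaluate. Stein and Nossek [1] proposed replacing it by a lower bound computed from four output moments. Their bound is exact in several models and loose in others. It can be tightened by measuring further quantities, so one would like to know how much accuracy a given number of them can provide.

### A. System Model

The input of the device is

$$Y=x(\theta)+W,\qquad W\sim\mathcal N(0,I_m).\tag{1}$$

The parameter set $\Theta\subset\mathbb R^d$ is compact and Jordan measurable, with nonempty interior. On an open neighborhood of $\Theta$, the signal $x$ is real-analytic and injective, and its Jacobian has rank $d$. After shrinking this neighborhood, we have $|x|<B$ on it for some $B\ge1$. The input information is $F_Y=(\partial x/\partial\theta)^T(\partial x/\partial\theta)$, and

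$$L=\int_\Theta\sqrt{\det F_Y(\theta)}\,d\theta\tag{2}$$

is the volume of the signal surface, or its length if $d=1$.

A *device* is any Markov kernel, independent of $\theta$, which maps $Y$ to an output $Z$ in a measurable space. Let $P_\theta$ be the law of $Z$. For the noise-only input $Y=W$, let $P_*$ be the law of $Z$, and let $q_z$ be the conditional law of $Y$ given $Z=z$. The likelihood with respect to $P_*$ is

$$p(z;\theta)=e^{-|x(\theta)|^2/2}\,G_z(x(\theta)),\qquad G_z(\zeta)=\int e^{\zeta\cdot y}\,q_z(dy).\tag{3}$$

The score is $s_\theta=\nabla_\theta\ln p$, and the output information is $F(\theta)=\mathrm E_\theta[s_\theta s_\theta^T]$.

### B. Pessimistic Approximations

By *statistics* we mean real functions $t_1(z),\dots,t_n(z)$ which do not depend on $\theta$ and have bounded second moments on a neighborhood of $\Theta$. Let $\mu(\theta)$ be their mean vector and $\Sigma(\theta)$ their covariance matrix. The output model inherits differentiability in quadratic mean from (1), so $\partial\mu/\partial\theta=\mathrm E_\theta[t\,s_\theta^T]$. With $\Sigma^+$ denoting the pseudo-inverse, the Cauchy–Schwarz inequality gives

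$$F(\theta)\succeq S(\theta)=\Big(\frac{\partial\mu}{\partial\theta}\Big)^T\Sigma^+(\theta)\,\frac{\partial\mu}{\partial\theta}.\tag{4}$$

Indeed, $S$ is the covariance of the projection of the score onto $\mathcal T=\operatorname{span}\{1,t_1,\dots,t_n\}$. Hence

$$\operatorname{tr}\big(F(\theta)-S(\theta)\big)=\min_{f\in\mathcal T^d}\mathrm E_\theta|s_\theta-f|^2.\tag{5}$$

The statistic $z$ yields the bound of [2], and the pair $(z,z^2)$ yields that of [1]. The projection goes back to Kagan [3], and power moments were studied by Jarrett [4]. The form (4) is developed in [5] and [6]. Zachariah and Stoica [6] show that $S$ increases as statistics are added, and ask when it converges to $F$.

### C. The Approximation Gap

The choice of statistics matters. For example, the smooth limiter studied in [1] is invertible and therefore loses no information. The loss plotted there is entirely the gap (5), and a single statistic, the inverse of the limiter, removes it.

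At one fixed parameter value, the score itself removes the gap for every device [7]. The difficulty is to serve all values of $\theta$ with the same statistics. We therefore study

$$\Delta_n=\sup_{\text{devices}}\ \inf_{t_1,\dots,t_n}\ \sup_{\theta\in\Theta}\ \operatorname{tr}\big(F(\theta)-S(\theta)\big),\tag{6}$$

and the least number $n(\varepsilon)$ for which $\Delta_n\le\varepsilon$.

Related work constructs global summaries by Karhunen–Loève expansion [8], counts the bits in approximately sufficient summaries [9], and characterizes statistics which retain a fixed fraction of the information [10]. Polynomial approximations of Gaussian mixture scores are used in learning theory [11]. To our knowledge, the decay rate of (6) has not been determined.

### D. Contribution and Outline

Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$. Under the assumptions of Section I-A, with $x$ and $\Theta$ fixed and $n\to\infty$, we prove

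$$\boxed{\ \ln\frac1{\Delta_n}\sim\frac32\,(\pi\Omega_n)^{2/3},\qquad \Omega_n=2\pi\Big(\frac{n}{\omega_dL}\Big)^{1/d}.\ }\tag{7}$$

Equivalently, as $\varepsilon\to0$,

$$n(\varepsilon)\sim\frac{\omega_dL}{(2\pi^2)^d}\Big(\frac23\ln\frac1\varepsilon\Big)^{3d/2}.\tag{8}$$

The leading term depends on the signal only through $L$ and $d$. For a scalar parameter, the case treated in [1], the result reads

$$\Delta_n=\exp\Big(-\big(\tfrac32+o(1)\big)\big(\pi^2n/L\big)^{2/3}\Big).\tag{9}$$

Section II constructs statistics which achieve this accuracy for every device. Section III gives one device for which no statistics achieve a better exponent.

Section IV treats $x(\theta)=\theta$, $\Theta=[0,L]$ and $Z=g(Y)$ with $g$ monotone. This class includes limiters and quantizers. With the first supremum in (6) restricted to it, we prove

$$\Delta_n^{\rm mon}=\exp\big(-(1+o(1))\,n\ln n\big).\tag{10}$$

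Section V shows that these limits also apply to generally valid bounds which are not of the form (4).

Throughout, $c$ and $C$ denote positive constants which may change from line to line. They depend only on $x$, $\Theta$ and a tolerance $\eta\in(0,\frac1{10})$, and never on the device or on $n$.

## II. Improved Approximation for Arbitrary Devices

We show that the log-likelihood is analytic in a complex strip, and that this strip is narrow only for rare outputs. Fourier coefficients of the log-likelihood then serve as statistics.

### A. A Zero-Free Region of the Likelihood

Put $a=(1-\eta)/2$ and define $\rho(z)\ge0$ by

$$e^{a\rho(z)^2}=\int e^{a|y|^2}q_z(dy).\tag{11}$$

Then $\mathrm E_*e^{a\rho^2}=\eta^{-m/2}$, and we discard the null set where $\rho=\infty$. Jensen's inequality gives $\mathrm E_*p(Z;\theta)^k\le e^{k(k-1)B^2/2}$ for every $k\ge1$. By Hölder's inequality,

$$\mathrm E_\theta\,e^{(1-2\eta)\rho(Z)^2/2}\le C\tag{12}$$

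for all devices and all $\theta$ in the domain of $x$.

Let $r=r(z)=\max\{\rho(z),r_0\}$, where $r_0$ is a sufficiently large constant, and let $R=(1+\eta)r$. Since $Bt-at^2$ decreases for $t\ge R$, (11) implies

$$\int_{|y|>R}e^{B|y|}q_z(dy)\le e^{BR-aR^2+ar^2}\le\frac\eta4e^{-BR}.$$

In particular, $q_z(|y|\le R)\ge\frac12$. Now consider $\zeta\in\mathbb C^m$ with

$$|\operatorname{Re}\zeta|\le B,\qquad|\operatorname{Im}\zeta|\le\frac{(1-\eta)\pi}{2R}.\tag{13}$$

For $|y|\le R$ we have $\cos(\operatorname{Im}\zeta\cdot y)\ge\sin(\eta\pi/2)\ge\eta$. Splitting the integral in (3) at $|y|=R$ gives

$$\operatorname{Re}G_z(\zeta)\ge\frac\eta4e^{-BR},\qquad|G_z(\zeta)|\le2e^{BR}.$$

The principal logarithm of $G_z$ is therefore analytic on (13), with

$$|\ln G_z(\zeta)|\le Cr.\tag{14}$$

### B. Local Coordinates

A *patch* is a closed cube $Q$ in an affine coordinate $\vartheta$ on the parameter space, such that all singular values of $\partial x/\partial\vartheta$ on $Q$ lie strictly between $(1+\eta)^{-1}$ and $1+\eta$. Its volume is measured in the coordinate $\vartheta$. There exist

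- a finite *covering* of $\Theta$ by the interiors of patches of total volume at most $(1+\eta)L$;
- a finite *packing* of pairwise disjoint patches inside $\Theta$ of total volume at least $(1-\eta)L$.

To obtain them, cut $\Theta$ into small Jordan pieces. On the piece containing $\theta_i$, use $\vartheta=F_Y(\theta_i)^{1/2}(\theta-\theta_i)$. The volumes of the pieces then form a Riemann sum for (2). Finally, approximate each piece from outside or inside by small cubes.

On a patch, write $\ell_z(\vartheta)=\ln p(z;\theta)$, and set

$$h=\frac{(1-3\eta)\pi}{2r}.$$

Let $u$ be a real unit vector and let $\tau\in\mathbb C$ satisfy $|\tau|\le h$. For large $r_0$, the point $x(\vartheta+\tau u)$ lies within $(1+\eta)h$ of $x(\vartheta)$. It satisfies (13), because $(1+\eta)^2(1-3\eta)\le1-\eta$. By (14) and Cauchy's estimate,

$$|\partial_u^k\ell_z(\vartheta)|\le Cr\,k!\,h^{-k}\qquad(\vartheta\in Q,\ k\ge0).\tag{15}$$

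### C. Derivation of the Statistics

Fix a covering. By compactness, slightly smaller concentric cubes $Q'\subset Q$ still cover $\Theta$.

We use the cutoff functions of Ehrenpreis; see [12]. For every integer $N\ge1$ there is a smooth function $\psi$, supported inside $Q$ and equal to one near $Q'$, such that

$$|\partial_u^j\psi|\le(AN)^j\qquad(0\le j\le N),$$

where $A$ does not depend on $N$. It is obtained by convolving the indicator of an intermediate cube $N$ times with a mollifier of radius proportional to $1/N$. Each derivative is then placed on a different factor.

For a large bandwidth $\Omega$, take $N=\lfloor\eta\Omega/A\rfloor$. If $Q$ has side length $\lambda$, define

$$c_\xi(z)=\lambda^{-d}\int_Q\psi(\vartheta)\,\ell_z(\vartheta)\,e^{-i\xi\cdot\vartheta}d\vartheta,\qquad\xi\in\frac{2\pi}\lambda\mathbb Z^d.\tag{16}$$

Our statistics are the real and imaginary parts of the $c_\xi$ with $|\xi|\le\Omega$, over all patches. Their second moments are bounded, by (12) and $|c_\xi|\le Cr$.

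Since $c_{-\xi}=\overline{c_\xi}$, there is one real statistic per lattice point. For large $\Omega$, their number is thus at most $(1+2\eta)\omega_dL(\Omega/2\pi)^d$. This equals $n$ for

$$\Omega=(1+2\eta)^{-1/d}\,\Omega_n.$$

For $k\le N$, Leibniz' rule and (15) yield

$$|\partial_u^k(\psi\ell_z)|\le Cr\,k!\,h^{-k}\sum_{j=0}^k\frac{(\eta h\Omega)^j}{j!}\le Cr\,k!\,h^{-k}e^{\eta h\Omega}.$$

Choose $k=k_0+d+2$ with $k_0=\lfloor h\Omega\rfloor$. If $r_0$ and $\Omega$ are large, then $k\le N$ for every $z$. For $|\xi|>\Omega$, integrate (16) by parts $k$ times in the direction $\xi/|\xi|$ to get

$$|c_\xi|\le Cr\,e^{\eta h\Omega}\Big(\frac{k}{h|\xi|}\Big)^{d+2}\frac{k_0!}{(h\Omega)^{k_0}}\le C(\Omega r)^{d+3}e^{-(1-\eta)h\Omega}|\xi|^{-d-2}.$$

The last step uses $k/h\le C\Omega r$ and Stirling's bound $k_0!/(h\Omega)^{k_0}\le C\Omega e^{-h\Omega}$.

Given $\theta\in\Theta$, choose a cube $Q'$ containing it. Let $f_\theta\in\mathcal T^d$ be the $\theta$-gradient of $\sum_{|\xi|\le\Omega}c_\xi e^{i\xi\cdot\vartheta}$. Since $\psi=1$ near $Q'$ and $\sum_{\xi\ne0}|\xi|^{-d-1}$ converges,

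$$|s_\theta(z)-f_\theta(z)|^2\le C(\Omega r)^{2d+6}\,e^{-(1-4\eta)\pi\Omega/r}.\tag{17}$$

### D. Optimization of the Exponent

Outputs with large $r$ are approximated less accurately, but they are rare. The two effects are balanced by

$$\frac{r^2}2+\frac{\pi\Omega}r\ge\frac32(\pi\Omega)^{2/3},\tag{18}$$

with equality at $r=(\pi\Omega)^{1/3}$. By (12), the expectation of $r^{2d+6}e^{(1-4\eta)r^2/2}$ is bounded. Inserting (18) into (17) therefore gives

$$\mathrm E_\theta|s_\theta-f_\theta|^2\le C\,\Omega^{2d+6}\exp\Big(-(1-4\eta)\tfrac32(\pi\Omega)^{2/3}\Big).\tag{19}$$

This holds for every device and every $\theta\in\Theta$. Using (5), and letting first $n\to\infty$ and then $\eta\to0$, we obtain the upper bound on $\Delta_n$ in (7).

## III. Approximation Quality – The Dithered Squaring Device

### A. The Device

Let $U$ be uniform on the unit sphere of $\mathbb R^m$ and let $V$ be standard Gaussian, with $U,V,Y$ independent. Consider

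$$Z=\big(U,\ V,\ (U\cdot Y-V)^2,\ Y-(U\cdot Y)U\big).\tag{20}$$

For $m=1$ this amounts to $(V',(Y-V')^2)$ with $V'=UV$, together with an independent random sign. Discarding the sign leaves the score unchanged and cannot reduce the gap. Thus the scalar example is the squaring device of [1] with a recorded Gaussian dither.

Describe the output by $z=(u,v,w,y_\perp)$, where $w=|u\cdot y-v|$ and $y_\perp\in u^\perp$. With $\varphi$ denoting standard Gaussian densities, its density is

$$\varphi(v)\,\varphi(y_\perp-x_\perp)\,\big[\varphi(v+w-u\cdot x)+\varphi(v-w-u\cdot x)\big].\tag{21}$$

Consequently,

$$\ln p(z;\theta)=x\cdot(y_\perp+vu)-\frac{|x|^2}2+\ln\cosh\big(w(v-u\cdot x)\big)-\ln\cosh(wv).\tag{22}$$

Fix a number $r\ge1$. Let $\nu$ be the probability measure under which $u$, $v$ and $w$ are independent and uniform on the sphere, on $[-B,B]$ and on $[r,r+1]$. Given these, let $y_\perp$ be uniform on the unit ball of $u^\perp$. By (21),

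$$P_\theta\ge c\,e^{-(r+1+2B)^2/2}\,\nu\qquad(\theta\in\Theta).$$

Suppose that $n$ statistics have gap at most $\varepsilon$ throughout $\Theta$. By (5), every component of every score $s_\theta$, $\theta\in\Theta$, is then within distance

$$\varepsilon'=C\sqrt\varepsilon\;e^{(r+1+2B)^2/4}\tag{23}$$

of $\mathcal T$ in $L^2(\nu)$.

### B. A Combination Missed by the Statistics

We apply the dimension count familiar from the theory of $n$-widths [13]. Fix a packing, and put

$$\Omega=(1-3\eta)^{-1/d}\,\Omega_n,\qquad\Omega'=(1+2\eta)\Omega.$$

Consider the functions $f$ which, on each patch $Q$, are real trigonometric polynomials $f_Q$ whose frequencies belong to the lattice in (16) and have length at most $\Omega$. For large $n$, they form a space of dimension at least $n(1-2\eta)/(1-3\eta)$.

Let $\sigma$ be the image of the signed measure $f\,d\vartheta$ under $x$, and set

$$\Psi(z)=\sum_Q\int_Qf(\vartheta)\,\ell_z(\vartheta)\,d\vartheta.$$

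We impose the linear conditions

$$\int_Qf\,d\vartheta=0\ \text{ for every }Q,\qquad\int x\,d\sigma=0,\qquad\int|x|^2d\sigma=0,\qquad\Psi\perp\mathcal T\ \text{ in }L^2(\nu).$$

There are at most $n+C$ of them. For large $n$ they have a solution with $\|f\|_2=1$, and $\sigma$ then has total variation at most $C$.

Let $\vartheta_Q$ be the center of $Q$. Integrating the score along a segment shows that $\ell_z(\vartheta)-\ell_z(\vartheta_Q)$ is within $C\varepsilon'$ of $\mathcal T$. By the first condition, the same holds for $\Psi$. Orthogonality now gives

$$\|\Psi\|_{L^2(\nu)}\le C\varepsilon'.\tag{24}$$

### C. Size of the Combination

By (22) and the imposed conditions,

$$\Psi(z)=\int\ln\cosh\big(w(v-u\cdot x)\big)\,d\sigma(x).$$

Define $g_u(v)=\int(v-u\cdot x)_+\,d\sigma(x)$. This function is bounded by $C$ and vanishes for $|v|\ge B$. Its second derivative is the projection of $\sigma$ onto the direction $u$. Hence $\widehat g_u(\tau)=-\widehat\sigma(\tau u)/\tau^2$, and

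$$\Psi=(\kappa_w*g_u)(v),\qquad\kappa_w(v)=\frac{w^2}{\cosh^2(wv)}.$$

Since $\sinh t\le te^t$ for $t\ge0$, and $w\ge r\ge1$,

$$\widehat\kappa_w(\tau)=\frac{\pi\tau}{\sinh(\pi\tau/2w)}\ge e^{-\pi|\tau|/(2r)}.$$

Plancherel's identity in $v$, followed by polar coordinates $\xi=\tau u$, yields

$$
\begin{aligned}
C\|\Psi\|_{L^2(\nu)}\ge\int\Psi\,g_u(v)\,d\nu
&\ge c\int_{\mathbb R^m}e^{-\pi|\xi|/(2r)}\,\frac{|\widehat\sigma(\xi)|^2}{|\xi|^{m+3}}\,d\xi\\
&\ge c\,\Omega^{-m-3}e^{-\pi\Omega'/(2r)}\int_{|\xi|\le\Omega'}|\widehat\sigma|^2d\xi.
\end{aligned}\tag{25}
$$

To bound the last integral, choose a patch with $\int_Qf^2\ge c$. Near $x(Q)$, let $\Pi(y)$ be the $\vartheta$-coordinate of the nearest point on the local signal surface. This map is smooth and satisfies $\Pi(x(\vartheta))=\vartheta$. On $x(Q)$, its Jacobian is the pseudo-inverse of $\partial x/\partial\vartheta$, which has norm less than $1+\eta$.

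Choose a smooth cutoff $\gamma$ equal to one on $x(Q)$. Let its compact support avoid the images of the other patches and lie where $\|\partial\Pi/\partial y\|\le1+\eta$. For each patch, these choices are independent of $n$. The function $\Phi=\gamma\cdot(f_Q\circ\Pi)$ satisfies

$$\int\Phi\,d\sigma=\int_Qf^2\,d\vartheta\ge c.$$

The absolute sum of the coefficients of $f_Q$ is at most $C\Omega^{d/2}$, so $\|\Phi\|_2\le C\Omega^{d/2}$.

For $|k|\le\Omega$ and $|\xi|\ge\Omega'$, the phase $k\cdot\Pi(y)-\xi\cdot y$ has a gradient of length at least $\eta|\xi|/(1+2\eta)$. Its derivatives of each fixed order are $O(|\xi|)$. Integrating by parts $m+d$ times gives

$$|\widehat\Phi(\xi)|\le C\,\Omega^{d/2}|\xi|^{-m-d}\qquad(|\xi|\ge\Omega').$$

Since $|\widehat\sigma|\le C$, Fourier inversion shows that

$$c\le\int\Phi\,d\sigma\le C\,\Omega^{d/2}\Big(\int_{|\xi|\le\Omega'}|\widehat\sigma|^2d\xi\Big)^{1/2}+C\,\Omega^{-d/2}.$$

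For large $n$, it follows that

$$\int_{|\xi|\le\Omega'}|\widehat\sigma|^2d\xi\ge c\,\Omega^{-d}.\tag{26}$$

### D. Optimization of the Lower Bound

Combining (23)–(26), every choice of $n$ statistics for the device (20) has

$$\varepsilon\ge c\,\Omega^{-2(m+d+3)}\exp\Big(-\frac{\pi\Omega'}r-\frac{(r+1+2B)^2}2\Big).\tag{27}$$

Take $r=(\pi\Omega')^{1/3}$, the equality case of (18). Letting first $n\to\infty$ and then $\eta\to0$ gives the exponent reached in Section II. This proves (7), and (8) follows by inversion.

For $m=1$, randomness in the device is not essential. Put $r_k=3Bk$. Let $Z=Y-2r_k$ if $|Y-r_k|\le B$ for some $k\ge1$, and let $Z=Y$ otherwise. For $|v|\le B$, the density at the output $v-r_k$ is

$$\varphi(v+r_k-x)+\varphi(v-r_k-x).$$

The proof therefore applies with $u=1$ and $w=r=r_k$ held fixed. Choosing $r_k$ nearest to $(\pi\Omega')^{1/3}$ shows that this deterministic device also attains (9).

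## IV. Approximation Quality – Monotone Devices

The devices of Section III confuse inputs which lie far apart while separating those between them. A monotone device cannot do this. In this section $Y\sim\mathcal N(\theta,1)$, $\Theta=[0,L]$, and $n$ is large.

### A. General Monotone Characteristic

Let $Z=g(Y)$ with $g$ monotone. The level sets of $g$, called cells, are intervals or points. Put

$$R=2\sqrt{n\ln n},\qquad\delta=\frac{2R\ln n}n,\qquad k=n-\lfloor n/\ln n\rfloor-2.$$

Call a cell *inner* if it meets $[-R,R]$. At most $n-k$ inner cells are longer than $\delta$. We take their indicators as statistics, which reproduces the score exactly on these cells.

On any other inner cell, with midpoint $y_0$, (3) gives

$$s_\theta=y_0-\theta+\frac{\widetilde G'(\theta)}{\widetilde G(\theta)},\qquad\widetilde G(\zeta)=\int e^{\zeta(y-y_0)}q_z(dy).$$

For complex $|\zeta|\le1/\delta$ we have $\operatorname{Re}\widetilde G\ge e^{-1/2}\cos\frac12>\frac12$ and $|\widetilde G'|\le\delta$. The quotient is therefore bounded by one on this disc. By Cauchy's estimate, the first $k$ Taylor terms of $s_\theta$ at zero approximate it on $\Theta$ within $2(\delta L)^k$. We take these $k$ coefficients as the remaining statistics, setting them to zero on all other cells.

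On cells which are not inner, we approximate the score by zero. Since $s_\theta=\mathrm E_\theta[W\mid Z]$, this costs at most $\mathrm E[W^2\mathbf 1_{|W|>R-L}]\le n^{-n}$. As $\delta=4(\ln n)^{3/2}/\sqrt n$, we obtain

$$\Delta_n^{\rm mon}\le4(\delta L)^{2k}+n^{-n}=\exp\big(-(1+o(1))\,n\ln n\big).\tag{28}$$

### B. Uniform Quantizer

For the converse, put $M=n+2$, $J=\lceil M\sqrt{\ln M}\rceil$ and $\delta=J^{-1/2}$. Let $Z$ be $Y$ rounded to the nearest multiple of $\delta$. The score is

$$s_\theta(z)=z-\theta+\delta H(\delta\theta-\delta z),\qquad H=\frac{G'}G,\qquad G(\zeta)=\int_{-1/2}^{1/2}e^{\zeta y-\delta^2y^2/2}dy.\tag{29}$$

As $\delta\to0$, the function $G$ converges locally uniformly to $\sinh(\zeta/2)/(\zeta/2)$. Thus $|H|\le C$ on the disc $|\zeta|<10$ outside the discs of radius $\frac14$ about $\pm2\pi i$. By Hurwitz' theorem, $H$ has exactly one pole $\zeta_0$ in the upper small disc. This pole is simple and has residue one.

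Put $\tau=\delta L/M$. For $0\le k\le M$, let $H_k(\zeta)$ be the divided difference of $H$ at $\zeta,\zeta+\tau,\dots,\zeta+k\tau$. Since $M\tau\to0$, Cauchy's estimate gives $|H_k|\le C^M$ on the connected domain

$$\mathcal D=\{\zeta:\ |\zeta|<9,\ |\zeta-2\pi i|>\tfrac34,\ |\zeta+2\pi i|>\tfrac34\}.$$

The outputs with $|z|\le1/\delta$ correspond, through $\zeta=-\delta z$, to the grid $\Gamma=\{j/J:|j|\le J\}$. Suppose that $n$ statistics have gap at most $\varepsilon$ on $\Theta$. Choose real coefficients with $\max_k|b_k|=1$ such that

$$\Psi=\sum_{k=0}^Mb_kH_k$$

is orthogonal in $\ell^2(\Gamma)$ to the $M$ functions $1,z,t_1,\dots,t_n$.

By (29), up to an affine function of $z$, the function $\delta\Psi(-\delta z)$ is a combination of the scores at $\theta=jL/M$, $0\le j\le M$. The absolute sum of its coefficients is at most

$$\sum_{k=0}^M\frac{2^k}{k!\,\tau^k}\le e^{2M}(\delta L)^{-M}.$$

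Each output on the grid has probability at least $e^{-CJ}$ for all $\theta\in\Theta$. Hence (5) and orthogonality imply

$$\max_\Gamma|\Psi|\le e^{CJ}\delta^{-M}\sqrt\varepsilon.\tag{30}$$

To bound this maximum from below, let $e_l(\zeta)=\prod_{0\le j<l}(\zeta-\zeta_0+j\tau)$. The residues of $H_ke_l$ near $2\pi i$ sum to $(-1)^k$ times the divided difference of $e_l$ at $\zeta_0,\dots,\zeta_0-k\tau$. That divided difference is one for $k=l$ and zero otherwise. Therefore

$$\frac1{2\pi i}\oint_{|\zeta-2\pi i|=1}\Psi(\zeta)\,e_l(\zeta)\,d\zeta=(-1)^lb_l.$$

On this circle $|e_l|\le2^M$, so $|\Psi|\ge2^{-M}$ at one of its points. Also, $|\Psi|\le C^M$ on $\mathcal D$. Hadamard's three-circle theorem, applied along a chain of discs of fixed radius and bounded length in $\mathcal D$, gives

$$\max_{|\zeta|\le1}|\Psi|\ge e^{-CM}.$$

Now interpolate $\Psi$ at the $2J+1$ points of $\Gamma$. On the unit disc, the absolute values of the Lagrange basis polynomials sum to at most $(4J)^{2J}/(2J)!\le(2e)^{2J}$. Hermite's remainder formula on $|\zeta|=5$ bounds the interpolation error by $C^M2^{-2J}$. Since $J/M\to\infty$, this error is negligible compared with $e^{-CM}$. Thus

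$$\max_\Gamma|\Psi|\ge e^{-CJ}.\tag{31}$$

From (30) and (31),

$$\varepsilon\ge e^{-CJ}J^{-M}=\exp\big(-(1+o(1))\,n\ln n\big).$$

Together with (28), this proves (10).

## V. Applications of the Accuracy Limit

### A. Information Bounds of Arbitrary Form

One might hope to beat (7) by processing the calibrated measurements differently, for instance through higher derivatives or by comparing distant parameter values. Consider any rule which receives $n$ statistics and their entire mean curves $\mu(\cdot)$, and returns a number $\widehat S(\theta)$. A measured covariance is counted through the mean curve of a further statistic.

We require $\widehat S(\theta)\le\operatorname{tr}F(\theta)$ for every regular model with these curves. Here *regular* means differentiable in quadratic mean, with locally bounded second moments of the statistics. As with the bound of [1], the rule may not assume that the input is Gaussian.

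We compare such a rule with (4) through a least favorable model, following the idea behind efficiency bounds for moment restrictions [14]. Fix a device and $\theta_0\in\Theta$. Let $\bar s$ be the projection of $s_{\theta_0}$ onto $\mathcal T^d$.

Bounded functions supported on some set $\{\rho\le k\}$ form a dense subspace of $L^2(P_{\theta_0})$. Since $\mathcal T$ has finite dimension, those orthogonal to $\mathcal T$ are dense in $\mathcal T^\perp$. Choose a vector $b$ of such functions close to $s_{\theta_0}-\bar s$, and define

$$\widetilde p(z;\theta)=p(z;\theta)-\alpha(\theta)\cdot b(z)\,p(z;\theta_0).$$

Here $\alpha$ is smooth and uniformly small, vanishes at $\theta_0$, and has the identity as its Jacobian there.

By (14), $p$ is bounded above and away from zero on the support of $b$, uniformly in $\theta$. We can therefore ensure $p/2\le\widetilde p\le2p$. Since $b\perp\mathcal T$, the function $\widetilde p$ defines a regular probability model with exactly the same mean curves. At $\theta_0$, its law is $P_{\theta_0}$ and its score is $s_{\theta_0}-b$, which is arbitrarily close to $\bar s$. It follows that

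$$\widehat S(\theta_0)\le\operatorname{tr}S(\theta_0).\tag{32}$$

The lower bounds in (7) and (10) thus hold for every such rule.

Conversely, the approximation $f_\theta$ of Section II-C gives the generally valid bound

$$\operatorname{tr}F(\theta)\ge2\,\mathrm E_\theta[f_\theta\cdot s_\theta]-\mathrm E_\theta|f_\theta|^2,$$

whose gap is the left-hand side of (19). The first term is a combination of derivatives of the means of the statistics (16). In the second term, $|f_\theta(z)|^2$ is a trigonometric polynomial in $\vartheta$ of bandwidth $2\Omega$ on each patch. Its coefficients form at most $(2^d+o(1))n$ further statistics, each bounded by a multiple of $r(z)^2$.

Hence, in the worst case over devices, the total number of mean curves needed for accuracy $\varepsilon$ lies between

$$n(\varepsilon)\quad\text{and}\quad(1+2^d+o(1))\,n(\varepsilon).\tag{33}$$

In particular, the full covariance matrix in (4) need not be measured.

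### B. Estimation from Running Sums

Let $d=1$, and suppose that a receiver stores only the sample means of $n$ statistics over independent outputs. Let its estimator be a differentiable function of these means which maps $\mu(\theta)$ to $\theta$ near $\Theta$.

The gradient $\beta$ of this function satisfies $\beta^T\partial\mu/\partial\theta=1$. By the delta method and the Cauchy–Schwarz inequality, the normalized asymptotic variance is $\beta^T\Sigma\beta\ge1/S(\theta)$. The generalized method of moments attains this value under its usual identifiability conditions [6], [15].

For the dithered squaring device, every such receiver therefore forfeits at least $\exp(-(\frac32+o(1))(\pi^2n/L)^{2/3})$ of information per sample in the worst case over $\Theta$.

## VI. Conclusion

For analytic, regularly parametrized signals in white Gaussian noise and compact parameter sets, we have determined the exact exponent of the best worst-case accuracy of pessimistic Fisher information approximations. Windowed Fourier coefficients of the log-likelihood achieve it for every device. A dithered squaring device shows that neither other statistics nor other generally valid bounds built from their means can improve it. For a scalar input with unknown mean, deterministic monotone devices admit a faster rate, whose exponent is also exact.

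These results are asymptotic in $n$ and concern the additive gap. The optimal statistics are built from the likelihood of the device, and how well they can be learned from calibration data remains open.

## References

[1] M. S. Stein and J. A. Nossek, "A pessimistic approximation for the Fisher information measure," arXiv:1508.03878, 2015.

[2] M. Stein, A. Mezghani, and J. A. Nossek, "A lower bound for the Fisher information measure," *IEEE Signal Process. Lett.*, vol. 21, pp. 796–799, 2014.

[3] A. M. Kagan, "Fisher information contained in a finite-dimensional linear space, and a correctly posed version of the method of moments," *Probl. Inf. Transm.*, vol. 12, 1976.

[4] R. G. Jarrett, "Bounds and expansions for Fisher information when the moments are known," *Biometrika*, vol. 71, 1984.

[5] M. S. Stein, J. A. Nossek, and K. Barbé, "Fisher information lower bounds with applications in hardware-aware nonlinear signal processing," arXiv:1512.03473.

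[6] D. Zachariah and P. Stoica, "Pearson information-based lower bound on Fisher information," arXiv:1611.07712, 2016.

[7] J. Alsing and B. Wandelt, "Generalized massive optimal data compression," arXiv:1712.00012, 2017.

[8] P. Marriott and P. Vos, "On the global geometry of parametric models and information recovery," *Bernoulli*, vol. 10, pp. 639–649, 2004.

[9] M. Hayashi and V. Y. F. Tan, "Minimum rates of approximate sufficient statistics," arXiv:1612.02542, 2016.

[10] K. Yamaguchi and H. Nozawa, "On statistics which are almost sufficient from the viewpoint of the Fisher metrics," arXiv:2305.04199, 2023.

[11] K. Gatmiry, J. Kelner, and H. Lee, "Learning mixtures of Gaussians using diffusion models," arXiv:2404.18869, 2024.

[12] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[13] A. Pinkus, *n-Widths in Approximation Theory*. Springer, 1985.

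[14] G. Chamberlain, "Asymptotic efficiency in estimation with conditional moment restrictions," *J. Econometrics*, vol. 34, pp. 305–334, 1987.

[15] L. P. Hansen, "Large sample properties of generalized method of moments estimators," *Econometrica*, vol. 50, pp. 1029–1054, 1982.
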